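# BREAK-EVEN OBSERVATIONS IN DIRICHLET BANDITS WITH SEVERAL ARMS AND GENERAL DISCOUNTING

Claude

*Autonomous unpublished manuscript*

One of $k\ge2$ arms is observed at each stage, and the observation at stage $t$ has weight $a_t$. The horizon may be infinite. Arm 1 has a Dirichlet process prior, under which an observation $X$ has mean $\mu$. The other arms are independent of arm 1 and have an arbitrary joint prior. Put $r=\sum_{t\ge2}a_t/a_1$. It is shown that, for regular discounting, if arm 1 is optimal then it remains optimal after any observation exceeding $\mu+r(r+1)E(X-\mu)^+$. This threshold involves neither the prior weight nor the other arms. The constant $r(r+1)$ is best possible for every $r$, and regularity is necessary for thresholds of this kind to exist at all stages. For two arms, the break-even observations of Chattopadhyay are shown to be unique, and to exist for infinite horizons and a class of nonmonotone discount sequences. When the discounting comes from a log-concave random horizon, the observation needed to retain an optimal arm lies strictly below the top of its support.

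*AMS subject classifications.* Primary 62L05; secondary 62C10.

*Key words and phrases.* Dirichlet bandits, break-even observation, stay-with-a-winner rule, regular discount sequence, coupling.

## 1. Introduction.

An experimenter observes one of $k\ge2$ arms at each of the stages $t=1,2,\dots$. Given distributions $P_1,\dots,P_k$, the observations are independent, and those from arm $i$ have distribution $P_i$, with mean $\theta_i$. A discount sequence is any summable sequence $A=(a_1,a_2,\dots)$ of nonnegative numbers. Its horizon is $\sup\{t:a_t>0\}\le\infty$. We write
$$\gamma_t=\sum_{s\ge t}a_s,\qquad A^m=(a_{m+1},a_{m+2},\dots).$$
A strategy chooses the arm $i_t$ at stage $t$ from the earlier choices and results. Its expected payoff is $E\sum_t a_t\theta_{i_t}$.

DEFINITION 1. Suppose that $a_t>0$ whenever $\gamma_t>0$. Put $r_t=\gamma_{t+1}/a_t$ for such $t$, and $r_t=0$ otherwise. Then $A$ is *regular* if $r_1\ge r_2\ge\cdots$.

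When $a_1>0$, this is equivalent to the condition $\gamma_{t+1}^2\ge\gamma_t\gamma_{t+2}$ of Berry and Fristedt (1979). Uniform, geometric and truncated geometric sequences are regular. A regular sequence need not be monotone.

We give $P_1$ the Dirichlet process prior $D(\alpha)$, where $\alpha$ is a finite nonnull measure on the line with a finite first moment. Put
$$M=\alpha(\mathbb R),\qquad F=\alpha/M,\qquad \mu=\int z\,dF(z),\qquad w=\int(z-\mu)^+\,dF(z).$$
The first observation on arm 1 has distribution $F$. If it equals $x$, the posterior is $D(\alpha+\delta_x)$ [Ferguson (1973), Theorem 1]. The vector $(P_2,\dots,P_k)$ is independent of $P_1$, and its prior $\eta$ is subject only to $E\int|y|\,dP_i(y)<\infty$. If $k=2$ and $\eta=D(\alpha_2)$, we write $\alpha_2$ in place of $\eta$.

Let $W^i(\alpha,\eta;A)$ be the supremum of the expected payoff over strategies that begin with arm $i$, and put
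$$W=\max_iW^i,\qquad \Delta=W^1-\max_{j\ge2}W^j .$$
Arm 1 is optimal if $\Delta\ge0$ and uniquely optimal if $\Delta>0$. Chattopadhyay [(1994), Theorems 2.1 and 2.2] considered two Dirichlet arms and a nonincreasing $A$ of finite horizon at least 2. He proved that there are *break-even observations* $b$ and $c$ such that
$$\Delta(\alpha+\delta_x,\eta;A^1)-\Delta(\alpha,\eta;A)\ \text{ is }\ge0\text{ for }x\ge b\text{ and }\le0\text{ for }x\le b,\tag{1.1}$$
$$\Delta(\alpha+\delta_x,\eta;A^1)\ \text{ is }\ge0\text{ for }x\ge c\text{ and }\le0\text{ for }x\le c.\tag{1.2}$$
So a large enough observation keeps the experimenter on arm 1. The theorem does not say how large, and the required size could be unbounded as the competing arm varies.

In Section 2 we allow any number of arms. For regular $A$, an optimal arm 1 stays optimal after every observation $x\ge\mu+r_1(1+r_2)w$, whatever $M$, $k$ and $\eta$ may be (Theorem 2.1). The resulting constant $r_1(1+r_1)$ is sharp, and regularity cannot be dropped (Theorem 2.2). In Section 3 we return to two arms. Theorem 3.1 proves (1.1) and (1.2) under weaker hypotheses and adds uniqueness. Theorem 3.2 places $c$ below the top of the support of $F$. Examples mark the limits of these results. In particular, the two-sided statement (1.2) is false for three arms.

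Clayton and Berry (1985) introduced Dirichlet bandits and bounded the break-even observation from above, for one known competitor and uniform discounting. Yu (2011a) bounded it from below, for one known competitor and regular discounting. Peluso, Mira and Muliere (2017) extended Chattopadhyay's existence results to two beta-Stacy arms with censoring. For geometric discounting and independent arms, a threshold free of the competitors follows from the index theorem of Gittins and Jones (1974). That theorem does not apply to general regular sequences.

For two unknown Bernoulli arms and uniform discounting, the stay-with-a-winner rule is due to Berry (1972). Its versions for nonincreasing sequences [Berry and Fristedt (1985), Chapter 4; Yu (2011b), Theorem 1] assume that $a_1=a_2$ or that the optimal arm does not have the larger mean. Theorem 3.2 needs neither assumption. Related monotonicity results for more general models are given by Rieder and Wagner (1991).

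## 2. Break-even bounds for k arms.

We omit $\eta$ from the notation when it is fixed, and put $\Delta^+=\max(0,\Delta)$ and $\Delta^-=\min(0,\Delta)$. Strategies may use independent randomization, since this does not increase any $W^i$. Setting $a_t=0$ for $t>n$ changes the expected payoff of every strategy by at most $\gamma_{n+1}\sum_iE|\theta_i|$. Hence the values are limits of finite-horizon values, and the usual equations hold for all horizons:
$$W^1(\alpha;A)=a_1\mu+\int W(\alpha+\delta_z;A^1)\,dF(z),\qquad W=W^1-\Delta^-.\tag{2.1}$$

We first separate the size of an observation from the information it carries. Let $g$ be a gamma process with shape measure $\alpha$, and let $g_*$ be an independent unit exponential variable. Then $P_0=g/g(\mathbb R)$ has law $D(\alpha)$ and is independent of $B=g_*/(g_*+g(\mathbb R))$, which is Beta$(1,M)$. Moreover,
$$P_1=B\delta_x+(1-B)P_0$$
has law $D(\alpha+\delta_x)$. This decomposition is standard [Ferguson (1973), Sethuraman (1994)].

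In the *marked problem*, a selection of arm 1 shows a symbol $*$, worth $x$, with probability $B$. Otherwise it shows a draw from $P_0$. The law of what is shown does not depend on $x$. So the expected payoff of a fixed marked strategy $\tau$ is affine in $x$, with slope
$$s(\tau)=E\Big[B\sum_ta_t1\{i_t=1\}\Big].\tag{2.2}$$

PROPOSITION 2.1. *The marked problem has the values $W^i(\alpha+\delta_x;A)$. These are convex in $x$. Their difference quotients, multiplied by $M+1$, lie in $[a_1,\gamma_1]$ for $i=1$ and in $[0,\gamma_2]$ for $i\ge2$.*

PROOF. The ratio $R=g_*/(g_*+g(\{x\}))$ is independent of $g_*\delta_x+g$, and hence of $P_1$. Given $P_1$ and $R$, each observation equal to $x$ is a $*$ with probability $R$, independently of the others. The marks can therefore be produced by independent randomization, and seeing them changes no value.

Thus $W^i$ is a supremum of affine functions with slopes (2.2). The bounds follow from $EB=1/(M+1)$. □

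The next result says that an observation equal to the prior mean cannot raise the value. For Dirichlet competitors, it and the convexity above can be obtained from Yu (2011a).

PROPOSITION 2.2. *For all $\alpha,\eta$ and $A$, $W(\alpha+\delta_\mu;A)\le W(\alpha;A)$.*

PROOF. Fix a marked strategy $\tau$, take $x=\mu$ and condition on $B=\beta$. Arm 1 then has mean $(1-\beta)\theta_0+\beta\mu$, where $\theta_0$ is the mean of $P_0$. So the conditional expected payoff is $(1-\beta)u+\beta u'$. Here $u$ is computed by crediting $\theta_0$ for each selection of arm 1, and $u'$ by crediting $\mu$.

Both $u$ and $u'$ can be earned under the prior $D(\alpha)$. To earn $u$, run $\tau$, but report each observation on arm 1 to it as $*$ with probability $\beta$. To earn $u'$, run $\tau$ on an independently simulated copy of the marked arm with $B=\beta$, and ignore the real observations on arm 1. The selections are then independent of the real arm 1, so each selection of it earns $\mu$ on average. Hence $u,u'\le W(\alpha;A)$. □

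Regularity enters through the following many-armed counterpart of the stopping theorem of Berry and Fristedt (1979).

PROPOSITION 2.3. *If $A$ is regular and $\gamma_2>0$, then $W(\alpha;A)\ge(1+1/r_1)\,W(\alpha;A^1)$.*

PROOF. By regularity there is an independent random variable $S\in\{1,2,\dots,\infty\}$ with $\Pr(S\ge t)=r_t/r_1$. Given a strategy $\tau$, follow it for $S$ stages. Then select the arm of stage $S$ once more, ignore the result, and resume $\tau$.

Under $A$, the $t$th choice of $\tau$ now has total weight $a_t1\{S\ge t\}+a_{t+1}1\{S\le t\}$. Since $a_tr_t=\gamma_{t+1}$, the expectation of this weight is
$$\frac{\gamma_{t+1}}{r_1}+a_{t+1}-\frac{\gamma_{t+2}}{r_1}=\Big(1+\frac1{r_1}\Big)a_{t+1}.$$
The joint law of the $\theta_i$ and the choices of $\tau$ does not depend on $S$. So the new strategy earns $1+1/r_1$ times what $\tau$ earns under $A^1$. □

We can now prove the main result.

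THEOREM 2.1. *Let $A$ be regular with $a_2>0$, and put*
$$K=\frac{\gamma_2^2}{a_1a_2}=r_1(1+r_2)\le r_1(1+r_1).$$
*For every $k$, $\alpha$, $\eta$ and $x\ge\mu$,*
$$\Delta(\alpha+\delta_x,\eta;A^1)\ \ge\ \frac{a_2}{M+1}\,(x-\mu-Kw)+r_1\,\Delta^-(\alpha,\eta;A).\tag{2.3}$$
*In particular, if arm 1 is optimal initially and yields $x\ge\mu+Kw$, then it is optimal at the next stage. It is uniquely optimal there if $x>\mu+Kw$.*

PROOF. Subtracting a constant from the observations on all arms does not change $\Delta$, so assume $\mu=0$. Put $V=W(\alpha+\delta_0;A^1)$. By Proposition 2.1,
$$W(\alpha+\delta_z;A^1)\le V+\frac{\gamma_2z^+}{M+1}\quad\text{for all }z.$$
Propositions 2.2 and 2.3 and (2.1) now give
$$\Big(1+\frac1{r_1}\Big)V\le W(\alpha;A)\le V+\frac{\gamma_2w}{M+1}-\Delta^-(\alpha;A).$$
Since $r_1\gamma_2=a_2K$, it follows that
$$V\le\frac{a_2Kw}{M+1}-r_1\Delta^-(\alpha;A).\tag{2.4}$$

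Let $x\ge0$. Selecting arm 1 at every stage shows that $W^1(\alpha+\delta_x;A^1)\ge\gamma_2x/(M+1)$. For $j\ge2$, Proposition 2.1 gives $W^j(\alpha+\delta_x;A^1)\le V+\gamma_3x/(M+1)$. Therefore
$$\Delta(\alpha+\delta_x;A^1)\ge \frac{a_2x}{M+1}-V,$$
and (2.4) completes the proof. □

Every tail of a regular sequence is regular. The rule can therefore be applied at each stage, using only the posterior of the arm in use and the remaining discounts. The next theorem shows that neither the constant nor the class of sequences can be improved, even for two Dirichlet arms.

THEOREM 2.2. (i) *Let $r>0$ and $K'<r(r+1)$. There are a nonincreasing regular $A$ of finite horizon with $r_1=r$, and parameters $\alpha,\alpha_2$ with $w>0$, such that*
$$\Delta(\alpha,\alpha_2;A)>0>\Delta(\alpha+\delta_{\mu+K'w},\alpha_2;A^1).$$

(ii) *Suppose that $a_t>0$ whenever $\gamma_t>0$, and that $A$ is not regular. Then there is an $m\ge0$ such that, for every $\alpha$ and every real $x$, some $\alpha_2$ satisfies*
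$$\Delta(\alpha,\alpha_2;A^m)>0>\Delta(\alpha+\delta_x,\alpha_2;A^{m+1}).$$

The proof is in the Appendix. Thus, among sequences that are positive up to their horizon, a winning threshold independent of the competitors exists at every stage if and only if the sequence is regular. Part (i) concerns all regular sequences with a given $r_1$. It does not identify the best constant for one particular sequence, such as the uniform one.

## 3. Break-even observations for two arms.

From now on $k=2$, except in Example 3.3. For $T\ge3$, measure the departure of $a_3,\dots,a_{T-1}$ from monotonicity by
$$D_T=\min\Big\{\sum_{t=3}^{T-1}|a_t-\pi_t|:\ \pi_3\ge\dots\ge\pi_{T-1}\ge0\Big\},\qquad D_3=0,$$
and put
$$\kappa=\inf_{T\ge3}\,(a_2-a_T-D_T).$$
If $A^1$ is nonincreasing, then $\kappa=a_2-a_3\ge0$. The condition $\kappa\ge0$ also admits oscillating sequences, such as $A^1=(4,2,3,2,3,0,0,\dots)$. It is not inherited by tails, so we use a coupling in place of induction on the horizon.

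PROPOSITION 3.1. *For all $\alpha,\eta$ and $A$, the function $\phi(x)=\Delta(\alpha+\delta_x,\eta;A^1)$ is Lipschitz, and*
$$\phi(x')-\phi(x)\ge\frac{\kappa\,(x'-x)}{M+1}\qquad\text{for }x<x'.\tag{3.1}$$
*If $a_2>0$, then $\phi(x)\to\pm\infty$ as $x\to\pm\infty$.*

PROOF. Write $W^i(x)=W^i(\alpha+\delta_x;A^1)$. Proposition 2.1 gives the Lipschitz property. For $x\ge\mu$ we have
$$W^1(x)\ge\gamma_2\Big(\mu+\frac{x-\mu}{M+1}\Big),\qquad W^2(x)\le W^2(\mu)+\gamma_3\frac{x-\mu}{M+1}.$$
For $x\le\mu$ we have $W^1(x)\le W^1(\mu)+a_2(x-\mu)/(M+1)$ and $W^2(x)\ge\gamma_2E\theta_2$. These bounds give the two limits.

It suffices to prove (3.1) for the problem restricted to stages $2,\dots,n$, keeping the $\kappa$ of the full sequence. Work in the marked problem. Generate in advance one sequence of observations for each arm, and let the $j$th selection of an arm show the $j$th term of its sequence.

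Fix $x$. Backward induction gives an optimal rule whose choice depends only on the two lists of observations seen so far, and not on how they were interleaved. Let $\tau_i$ select arm $i$ at stage 2 and then follow this rule. Run $\tau_1$ and $\tau_2$ on the same two sequences.

Let $N_t$ be the number of selections of arm 1 by $\tau_1$ through stage $t$, minus the corresponding number for $\tau_2$. Put $e_t=N_t-N_{t-1}$. Then $N_1=0$, $N_2=1$ and $|e_t|\le1$. If $N_t=0$ for some $t\ge3$, the two strategies have seen the same lists, and they agree from then on.

Let $T$ be the first such stage, with $T=n+1$ if there is none. Then $N_t\ge1$ for $2\le t<T$. Take $\pi$ attaining $D_T$, and set $\pi_T=0$. Summation by parts gives
$$\sum_{t=3}^{T-1}\pi_te_t=\sum_{t=3}^{T-1}(\pi_t-\pi_{t+1})(N_t-1)\ge0 .$$
Consequently, on every sample path,
$$\sum_{t=2}^na_te_t\ \ge\ a_2-a_T+\sum_{t=3}^{T-1}a_te_t\ \ge\ a_2-a_T-D_T\ \ge\ \kappa .$$
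By (2.2), $s(\tau_1)-s(\tau_2)\ge\kappa/(M+1)$.

The affine payoff of $\tau_i$ lies below $W^i$ and touches it at $x$. Hence $\phi'(x)=s(\tau_1)-s(\tau_2)$ whenever both $W^i$ are differentiable at $x$. This holds for almost every $x$, and integration gives (3.1). □

To obtain strict inequalities when $\kappa=0$, let arm 2 have prior $D(\alpha_2)$, with normalized measure $F_2$ and mean $\mu_2$. Put $d_t=a_t-a_{t+1}$. We use the recursion of Berry (1972) in the form given by Chattopadhyay [(1994), (2.7)]:
$$\begin{aligned}\Delta(\alpha,\alpha_2;A)=d_1(\mu-\mu_2)&+\int\Delta^+(\alpha+\delta_z,\alpha_2;A^1)\,dF(z)\\&+\int\Delta^-(\alpha,\alpha_2+\delta_y;A^1)\,dF_2(y).\end{aligned}\tag{3.2}$$
It extends to infinite horizons by truncation.

Call $(\alpha,\tilde\alpha)$ an *ordered pair* in either of two cases:

- $\alpha=\nu+\delta_x$ and $\tilde\alpha=\nu+\delta_{x'}$, with $x<x'$;
- $\tilde\alpha=\alpha+\delta_U$, with $\alpha$ supported in $(-\infty,U]$.

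In both cases $\tilde F$ is stochastically at least as large as $F$. Adding $\delta_z$ to both measures, with $z$ in the support of $\alpha$, gives another ordered pair and preserves strict inequality of the means.

PROPOSITION 3.2. *Let $A$ be nonincreasing with $a_1>0$.*

(i) *For every ordered pair, $\Delta(\alpha,\alpha_2;A)\le\Delta(\tilde\alpha,\alpha_2;A)$.*

(ii) *If $\Delta(\alpha,\alpha_2+\delta_y;A)\ge0$ for $F_2$-almost every $y$, then $\Delta(\alpha,\alpha_2;A)\ge0$.*

(iii) *The inequality in* (i) *is strict if $\mu<\tilde\mu$.*

PROOF. By (3.2), the right side of (i) minus the left side is $d_1(\tilde\mu-\mu)+I_1+I_2+I_3$, where
$$\begin{aligned}I_1&=\int\big[\Delta^+(\tilde\alpha+\delta_z,\alpha_2;A^1)-\Delta^+(\alpha+\delta_z,\alpha_2;A^1)\big]\,dF(z),\\ I_2&=\int\Delta^+(\tilde\alpha+\delta_z,\alpha_2;A^1)\,d(\tilde F-F)(z),\\ I_3&=\int\big[\Delta^-(\tilde\alpha,\alpha_2+\delta_y;A^1)-\Delta^-(\alpha,\alpha_2+\delta_y;A^1)\big]\,dF_2(y).\end{aligned}$$

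(i) Proposition 3.1 and the stochastic ordering give $I_2\ge0$. For finite horizons, $I_1,I_3\ge0$ by induction, all three integrals being zero at horizon 1. Truncation gives the general case.

(ii) By Proposition 3.1 with the arms exchanged, $\Delta(\alpha,\alpha_2+\delta_y;A)$ is continuous in $y$ and tends to $-\infty$ as $y\to\infty$. So the support of $F_2$ has a finite maximum $u_2$, and the assumed inequality holds at $u_2$. By (i) with the arms exchanged,
$$\Delta(\alpha,\alpha_2;A)\ge\Delta(\alpha,\alpha_2+\delta_{u_2};A)\ge0.$$

(iii) Use induction on the number of terms of $A$ equal to $a_1$, which is finite. If this number is 1, then $d_1(\tilde\mu-\mu)>0$. Otherwise (iii) holds for $A^1$. Suppose that $I_1=I_3=0$.

By (iii) for $A^1$, the equality $I_1=0$ forces $\Delta(\tilde\alpha+\delta_z,\alpha_2;A^1)\le0$ for $F$-almost every $z$. As in (ii), the support of $F$ then has a finite maximum $u$, at which this inequality holds. Hence
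$$\Delta(\alpha,\alpha_2;A^1)\le\Delta(\alpha+\delta_u,\alpha_2;A^1)<\Delta(\tilde\alpha+\delta_u,\alpha_2;A^1)\le0.$$
Similarly, $I_3=0$ forces $\Delta(\alpha,\alpha_2+\delta_y;A^1)\ge0$ for $F_2$-almost every $y$. Then (ii) gives $\Delta(\alpha,\alpha_2;A^1)\ge0$, a contradiction. □

The next theorem contains both theorems of Chattopadhyay (1994).

THEOREM 3.1. *Let $k=2$, let $\eta$ be arbitrary, and let $A$ be any discount sequence, of finite or infinite horizon, with $a_2>0$ and $\kappa\ge0$. Then there are $b$ and $c$ satisfying* (1.1) *and* (1.2). *They are unique if $\kappa>0$. They are also unique if $A^1$ is nonincreasing and arm 2 has a Dirichlet process prior.*

PROOF. By Proposition 3.1, $\phi$ is continuous, nondecreasing and onto $\mathbb R$. So (1.1) and (1.2) hold exactly when $\phi(b)=\Delta(\alpha,\eta;A)$ and $\phi(c)=0$, and these equations have solutions. In the two cases listed, $\phi$ is strictly increasing, by (3.1) and Proposition 3.2(iii), respectively. □

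The rule (1.2) rewards a winner only if an observation above $c$ can occur. We prove that it can when the discounting arises from a random horizon of the following kind. Let $N$ be a positive integer random variable whose probabilities $p_t$ are positive exactly on an interval of integers and satisfy $p_{t+1}^2\ge p_tp_{t+2}$. For $n\le\infty$, let
$$a_t=\Pr\{t\le\min(N,n)\}.\tag{3.3}$$
This covers uniform, geometric and linearly decreasing sequences, shifted Poisson and binomial horizons, and all their truncations.

THEOREM 3.2. *Consider two Dirichlet arms. Let $F$ be nondegenerate, and let $U$ be the supremum of its support. Let $A$ have the form* (3.3) *with $a_2>0$. If arm 1 is optimal initially, then $c<U$. Hence arm 1 is uniquely optimal at the second stage with positive probability.*

PROOF. Suppose that $c\ge U$. Then $U$ is finite and $\Delta(\alpha+\delta_U,\alpha_2;A^1)\le0$. We show that $\Delta(\alpha,\alpha_2;A)<0$.

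Let $\tilde\mu>\mu$ be the mean corresponding to $\alpha+\delta_U$. Let $Y_1,Y_2,\dots$ be successive observations on arm 2, and write $E_t$ for expectation given $Y_1,\dots,Y_{t-1}$. Put $m_t=E_t\theta_2$, $\alpha_{2,t}=\alpha_2+\sum_{j<t}\delta_{Y_j}$ and
$$G_t=-\Delta(\alpha,\alpha_{2,t};A^{t-1}),\qquad H_t=-\Delta(\alpha+\delta_U,\alpha_{2,t};A^t).$$
We know that $H_1\ge0$, and we must show that $G_1>0$.

On $\{H_t\ge0\}$, Proposition 3.1 gives $\Delta^+(\alpha+\delta_z,\alpha_{2,t};A^t)=0$ for all $z\le U$. So (3.2) yields
$$G_t=d_t(m_t-\mu)+E_tG_{t+1}^+\quad\text{on }\{H_t\ge0\},\tag{3.4}$$
$$H_t\le d_{t+1}(m_t-\tilde\mu)+E_tH_{t+1}^+\quad\text{everywhere}.\tag{3.5}$$

First suppose that $d_1=0$. By Proposition 3.2(iii), $\Delta(\alpha,\alpha_2;A^1)<-H_1\le0$. Proposition 3.2(ii) then shows that $G_2>0$ with positive probability, and (3.4) gives $G_1>0$.

Now suppose that $d_1=p_1>0$. We may take $n$ in (3.3) to be the horizon, so that $d_t=p_t>0$ for $t<n$. Let $n$ be finite, and put
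$$\rho_t=d_t/d_{t+1}\quad(t<n-1),\qquad \rho_{n-1}=a_{n-1}/a_n.$$
This sequence is nondecreasing by log-concavity. For the last comparison, sum $p_t\ge\rho_{n-2}\,p_{t+1}$ over $t\ge n-1$. We claim that
$$G_t>\rho_tH_t\quad\text{on }\{H_t\ge0\},\qquad 1\le t<n.\tag{3.6}$$
Since $G_n=a_n(m_n-\mu)$, equation (3.4) gives, on $\{H_{n-1}\ge0\}$,
$$G_{n-1}\ge a_{n-1}(m_{n-1}-\mu)>a_{n-1}(m_{n-1}-\tilde\mu)=\rho_{n-1}H_{n-1}.$$
If (3.6) holds at $t+1$, then $G_{t+1}^+\ge\rho_tH_{t+1}^+$ everywhere. By (3.4) and (3.5),
$$G_t-\rho_tH_t\ge d_t(\tilde\mu-\mu)>0\quad\text{on }\{H_t\ge0\}.$$
This proves (3.6), and $t=1$ gives $G_1>0$.

If $n=\infty$, the induction just given shows that $G_2^+\ge(d_1/d_2)H_2^+$ for every truncation at a horizon of at least 3. This inequality passes to the limit, and (3.4) and (3.5) again give $G_1>0$. □

We close with three examples, which use the two lemmas of the Appendix. The first shows that the term $D_T$ is needed in Theorem 3.1. It gives a family on which the condition $\kappa\ge0$ is exact, although we do not claim that the condition is necessary in general.

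EXAMPLE 3.1. Let $A^1=(a,0,1,1,0,0,\dots)$, so that $\kappa=a-2$. Take $\alpha=\varepsilon\delta_{6/\varepsilon}$ and $\alpha_2=\alpha+\delta_0$. For the parameter $\alpha+\delta_x$, the successive pairs $(u,v)$ of Lemma A.1 are
$$(x+6,\,3),\quad(x+3,\,1),\quad(x+2,\,\tfrac12),\quad(x+\tfrac32,\,\tfrac3{10}).\tag{3.7}$$
Arm 2 has the same pairs with $x=0$.

Let $x=0$ and let the first selection be arm 1. The eight continuations $111,112,\dots,222$ contribute $6,\ 10.5,\ 13,\ 14,\ 12,\ 13,\ 13,\ 12$. So $1122$ is the unique best sequence beginning with arm 1. By symmetry, $2211$ is the unique best sequence beginning with arm 2. Both remain best for small $|x|$, and therefore $\phi(x)\to(a-2)x$ as $\varepsilon\to0$.

If $a<2$ and $\varepsilon$ is small, $\phi$ is positive at a negative point and negative at a positive point. No $c$ then satisfies (1.2).

Against a known arm, regularity suffices for staying with a Bernoulli winner [Berry and Fristedt (1979); see also Yu (2011b), Proposition 3]. The second example shows that it does not suffice in Theorem 3.2.

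EXAMPLE 3.2. Let $a_1=31/30$ and $a_2=\dots=a_{32}=1$, with horizon 32. This sequence is nonincreasing and regular, with $r_1=r_2=30>r_3$. In Lemma A.2 take $\alpha=\delta_0+\delta_1$, $q=9/20$ and $x=1$.

Since $q<\mu$ and an observation can always be ignored, $V_2(\alpha)=a_2\mu+\int V_3(\alpha+\delta_z)\,dF(z)$. So the left side of (A.1) exceeds the right side by at least $(a_1-a_2)(\mu-q)>0$.

For (A.2), start at stage 3 with parameter $\alpha+\delta_1$. Use arm 1, and change permanently to the known arm only if the first two observations are both 0. This event has probability $1/6$ and leaves posterior mean $2/5$. Hence
$$V_3(\alpha+\delta_1)-\tfrac23\gamma_3\ \ge\ \tfrac{28}{6}\big(\tfrac9{20}-\tfrac25\big)=\tfrac{14}{60}\ >\ \tfrac{13}{60}=\tfrac23-q,$$
which is (A.2). Thus, for some Dirichlet arm 2, arm 1 is uniquely optimal initially and yet $c>1=U$.

The last example explains why Theorem 2.1 is one-sided.

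EXAMPLE 3.3. Let $k=3$ and $A=(1,1,1,1,0,\dots)$. Give the arms independent Dirichlet priors with parameters
$$\alpha=\varepsilon\delta_{6/\varepsilon},\qquad\alpha_2=\varepsilon\delta_{-4}+\varepsilon^2\delta_{4/\varepsilon},\qquad\alpha_3=\varepsilon\delta_8+\varepsilon^2\delta_{-8/\varepsilon}.$$
After the observation $x$, arm 1 has the pairs (3.7). Arm 2 has $(0,4),(-4,0),(-4,0)$, and arm 3 has $(0,0),(8,0),(8,0)$. Table 1 lists the totals of Lemma A.1 for the three remaining stages.

TABLE 1. *Limiting payoffs in Example 3.3. Rows give the next selection and columns the two after it.*

| | 11 | 12 | 13 | 21 | 22 | 23 | 31 | 32 | 33 |
|---|---|---|---|---|---|---|---|---|---|
| 1 | $3x+18$ | $2x+16$ | $2x+16$ | $2x+19$ | $x+12$ | $x+16$ | $2x+15$ | $x+12$ | $x+20$ |
| 2 | $2x+20$ | $x+13$ | $x+17$ | $x+10$ | $0$ | $4$ | $x+14$ | $4$ | $16$ |
| 3 | $2x+12$ | $x+9$ | $x+17$ | $x+10$ | $0$ | $12$ | $x+14$ | $8$ | $16$ |

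For $|x|\le1$ the row maxima are $x+20$, $2x+20$ and $x+17$, so $\Delta(\alpha+\delta_x;A^1)\to-x$. For small $\varepsilon$, arm 1 is uniquely optimal after $x=-1$ and is not optimal after $x=1$. Hence (1.2) fails.

## APPENDIX

LEMMA A.1. *Let the horizon be finite and the arms independent. Let arm $i$ have a Dirichlet parameter $\alpha_i^\varepsilon$ supported in $\{x_i,h_i/\varepsilon,-h_i/\varepsilon\}$, where $h_i>0$. Suppose that the normalized parameter gives mass $O(\varepsilon)$ to the last two points. Under $\alpha_i^\varepsilon+j\delta_{x_i}$, suppose that as $\varepsilon\to0$:*

- *the mean of the next observation tends to $u_{ij}$;*
- *the probability of observing $h_i/\varepsilon$, times the posterior mean after that observation, tends to $v_{ij}$.*

*Then $W^i$ tends to the maximum of*
$$\sum_t\big(a_tu_{i_tj_t}+\gamma_{t+1}v_{i_tj_t}\big)$$
*over all sequences of arms $(i_t)$ with $i_1=i$. Here $j_t$ is the number of selections of arm $i_t$ before stage $t$.*

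PROOF. Consider a history in which each arm $l$ has shown only $x_l$. Then $E|\theta_l|=O(1)$ for all $l$. Let arm $i$ be selected at stage $t$.

If it shows $h_i/\varepsilon$, the posterior expectation of $\max(-\theta_i,0)$ is still $O(1)$. The continuation value lies between the posterior quantities $\gamma_{t+1}E\theta_i$ and $\gamma_{t+1}E\max_l\theta_l$. It therefore equals $\gamma_{t+1}E\theta_i+O(1)$.

If it shows $-h_i/\varepsilon$, the posterior expectation of $\max(\theta_i,0)$ is $O(1)$ and another arm is available. The continuation value is then $O(1)$.

Both events have probability $O(\varepsilon)$. So the value of the selection is $a_tu_{ij}+\gamma_{t+1}v_{ij}+o(1)$ plus the continuation value after $x_i$. Backward induction completes the proof. □

Call arm 2 *revealing with law $Q$* if $P_2=\delta_Y$ with $Y\sim Q$. For $Q$ of bounded support, the values under the prior $D(M_2Q)$ converge to those for the revealing arm as $M_2\to0$. Indeed, for each $n$ the first $n$ observations all equal the first with probability at least $\prod_{j=1}^{n-1}j/(M_2+j)\to1$, and later stages are handled by truncation. So any finite set of strict inequalities between values that holds for a revealing arm also holds for some Dirichlet arm.

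LEMMA A.2. *Let $A$ be regular with finite horizon and $r_1=r_2=r>r_3$. Let $\alpha$ have bounded support, and let $q$ and $x$ be real. Put $\mu_z=(M\mu+z)/(M+1)$, and let $V_t(\cdot)=W(\cdot,\delta_q;A^{t-1})$ be the value from stage $t$ against a known arm paying $q$. Suppose that*
$$a_1\mu+\int\max\{\gamma_2\mu_z,\ a_2q+V_3(\alpha+\delta_z)\}\,dF(z)>a_1q+V_2(\alpha),\tag{A.1}$$
$$a_2q+V_3(\alpha+\delta_x)>\gamma_2\mu_x.\tag{A.2}$$
*Then $\Delta(\alpha,\alpha_2;A)>0>\Delta(\alpha+\delta_x,\alpha_2;A^1)$ for some $\alpha_2$.*

PROOF. Let arm 2 be revealing with law
$$L^{-1}\delta_{L^2}+L^{-1}\delta_{-(1+r)L^2}+(1-2L^{-1})\delta_q .$$
Suppose that it is first selected at stage $t$, when arm 1 has parameter $\alpha'$. The optimal expected payoff from that stage on is
$$a_t(r_t-r)L+a_tq+V_{t+1}(\alpha')+O(1/L).$$
The error is uniform in $\alpha'$, because the observations on arm 1 are bounded.

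For $t\ge3$ within the horizon, this expression tends to $-\infty$ as $L\to\infty$. So for large $L$, if arm 2 is not used at stage 1 or 2, it is never used. It follows that $W^1(\alpha;A)$ and $W^2(\alpha;A)$ converge to the left and right sides of (A.1). Likewise, $W^2(\alpha+\delta_x;A^1)$ and $W^1(\alpha+\delta_x;A^1)$ converge to the left and right sides of (A.2). Take $L$ large, and pass to a Dirichlet arm. □

**Proof of Theorem 2.2(i).** Choose $s$ with $\max(0,r-1)<s<r$ and an integer $n\ge s+3$. Put $r_1=r_2=r$ and $r_t=\min(s,n-t)$ for $3\le t\le n$. Define a sequence of horizon $n$ by
$$a_1=1,\qquad a_{t+1}=\frac{a_tr_t}{1+r_{t+1}}\quad(t<n).$$
Backward induction gives $\gamma_{t+1}=a_tr_t$, so $A$ is regular with these ratios. It is nonincreasing because $r_t\le1+r_{t+1}$, and $a_2<a_1$.

For $t\ge3$ we have $\gamma_{t+1}\le\gamma_t\,s/(1+s)$. So the stages with $r_t<s$ carry a vanishing fraction of $\gamma_3=a_2r$ as $n\to\infty$. Hence $\sum_{t\ge3}\gamma_{t+1}=\sum_{t\ge3}a_tr_t\to a_2rs$.

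Put $v_j=M/((M+j)(M+j+1))$, and note that $(M+1)v_j\to1$ as $M\to\infty$. Since $K'<r+r^2$, we can fix $s$, then $n$, then $M$, so that
$$a_2s+(M+1)\sum_{t\ge3}\gamma_{t+1}v_{t-2}>a_2K'.\tag{A.3}$$
Let
$$F=(1-2\varepsilon)\delta_0+\varepsilon\delta_{1/\varepsilon}+\varepsilon\delta_{-1/\varepsilon},\qquad q=\frac s{M+1},\qquad x=K'.$$
Then $\mu=0$ and $w=1$. We verify (A.1) and (A.2) for small $\varepsilon$.

In Lemma A.1, arm 1 has the pairs $(0,v_j)$ and the known arm has the pairs $(q,0)$. Here $v_j\le v_0=1/(M+1)$, and $r_t\le s<r_2$ for $t\ge3$. So
$$(M+1)V_2(\alpha)\to a_2r+\gamma_3s.$$
The left side of (A.1) is at least $\varepsilon\gamma_2\mu_{1/\varepsilon}+(1-\varepsilon)\gamma_2q$, which tends to $(a_1r+\gamma_2s)/(M+1)$. The left side minus the right side therefore has lower limit at least
$$\frac{(a_1-a_2)(r-s)}{M+1}>0.$$

For (A.2), start at stage 3 with parameter $\alpha+\delta_x$. Use arm 1 until $-1/\varepsilon$ appears, and use the known arm afterward. The first appearance is at stage $t$ with probability $\varepsilon M/(M+t-2)+O(\varepsilon^2)$. Given this event, the value $1/\varepsilon$ has been seen with probability $O(\varepsilon)$, so the expectation of $\theta_1$ is $-1/(\varepsilon(M+t-1))+O(1)$. Comparison with the strategy that always uses arm 1 gives
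$$\liminf_{\varepsilon\to0}V_3(\alpha+\delta_x)\ge\frac{\gamma_3x}{M+1}+\sum_{t\ge3}\gamma_{t+1}v_{t-2}.$$
With (A.3), this proves (A.2) for small $\varepsilon$. Lemma A.2 now applies. □

**Proof of Theorem 2.2(ii).** Take $l$ with $r_l<r_{l+1}$. For $\rho\in(r_l,r_{l+1})$, put
$$f(t)=\gamma_{t+1}-\rho a_t,\qquad t\ge l.$$
Then $f(l)<0<f(l+1)$ and $f(t)\to0$, so $f$ attains a positive maximum. Two stages within the horizon have different values of $\gamma_{t+1}$, so they tie for at most one $\rho$. We may therefore choose $\rho$ so that the maximizer $t^*>l$ is unique. Put $m=t^*-2$.

For the moment, let arm 1 pay 0. Let arm 2 be revealing with law $\frac12(\delta_2+\delta_{-2-2\rho})$, so that $EY=-\rho$ and $EY^+=1$. Selecting arm 2 for the first time at stage $t$ and continuing optimally earns $f(t)$. Never selecting it earns 0. The advantage of arm 1 under $A^m$ is therefore
$$f(t^*)-f(t^*-1)>0,$$
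and its advantage under $A^{m+1}$ is
$$\max\Big\{0,\ \sup_{t>t^*}f(t)\Big\}-f(t^*)<0.$$
Both signs persist for some Dirichlet arm 2. Multiplying the observations of that arm by $L$ multiplies both advantages by $L$.

Now give arm 1 the prior $D(\alpha)$ in the first problem and $D(\alpha+\delta_x)$ in the second. Its observations carry no information about arm 2. So each $W^i$ changes by at most $\gamma_1E|\theta_1|$, which does not depend on $L$. For large $L$ the two signs are unchanged. □

## REFERENCES

BERRY, D. A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* **43** 871–897.

BERRY, D. A. and FRISTEDT, B. (1979). Bernoulli one-armed bandits—arbitrary discount sequences. *Ann. Statist.* **7** 1086–1105.

BERRY, D. A. and FRISTEDT, B. (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, New York.

CHATTOPADHYAY, M. K. (1994). Two-armed Dirichlet bandits with discounting. *Ann. Statist.* **22** 1212–1221.

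CLAYTON, M. K. and BERRY, D. A. (1985). Bayesian nonparametric bandits. *Ann. Statist.* **13** 1523–1534.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani, ed.) 241–266. North-Holland, Amsterdam.

PELUSO, S., MIRA, A. and MULIERE, P. (2017). Learning vs earning trade-off with missing or censored observations: The two-armed Bayesian nonparametric beta-Stacy bandit problem. *Electron. J. Statist.* **11** 3368–3406.

RIEDER, U. and WAGNER, H. (1991). Structured policies in the sequential design of experiments. *Ann. Oper. Res.* **32** 165–188.

SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.

YU, Y. (2011a). Prior ordering and monotonicity in Dirichlet bandits. arXiv:1101.4903.

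YU, Y. (2011b). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
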